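# Optimal Control of SIR Epidemics with Behavioral Memory and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIR outbreak, with no earlier epidemic history, whose infection rate depends on the entire past of the infection curve. A planner pays a linear cost to reduce transmission and must keep the infected fraction below a threshold. For monotone behavior without memory, the optimal policy is known to be *filling the box*: wait, hold the curve at the threshold, then release. We determine how far this survives memory and delay.

Assume that the reproduction number is a decreasing Lipschitz functional of the past curve, and that caution can keep growing for at most a time $L$ after transmission stops. We prove that filling the box costs at most $V+(R_0-1)\min\{L,V\}$, where $V$ is the optimal cost and $R_0$ is the initial reproduction number. The bound is sharp over finite horizons. For $L=0$ the strategy is the unique optimum whenever it is feasible, that is, whenever no later wave exceeds the threshold. When behavior is driven by a weighted count of past cases, we characterize the kernels for which feasibility implies optimality for all monotone responses and all horizons. We also prove feasibility on the infinite horizon for three classes of models.

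For exponential information indices, responses with positive nondecreasing elasticity, and binding thresholds, this gives a dichotomy on the infinite horizon. Filling the box is always optimal if agents track incidence and forget no faster than they recover. It is never optimal if they track averaged prevalence, however short the averaging time.

**Key words.** Epidemic models, behavioral feedback, memory, delay, state-constrained optimal control.

**MSC codes.** 34K35, 49K21, 92D30.

## 1. Introduction

An epidemic is slowed both by public restrictions and by the precautions that people take on their own. These precautions rest on recollection and on news that arrives late. A planner who must protect hospitals therefore controls a system with memory, in which restrictions imposed today change how cautious the population will be tomorrow.

The simplest behavioral models, going back to Capasso and Serio [5], make the infection rate a function of the current state. Memory is usually added through an *information index*, a weighted average of past prevalence [6] or past incidence [7]. The change is qualitative: the state space can become infinite-dimensional, and one outbreak can have several waves [2].

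For the classical SIR model, Miclo, Spiro and Weibull [11] found the cheapest way to respect a capacity threshold and named it *filling the box*. Later work treats bounded controls [3, 8], state-dependent costs [9], and peak minimization under a budget [12]. Breda, Della Rossa and Freddi [4] study viability and a greedy feasible policy for a delayed SIR model without behavioral feedback.

The closest work is that of Alutto, Cianfanelli, Como, Fagnani and Parise [1]. They prove that filling the box is the unique optimum when the reproduction number increases with the current susceptible fraction and does not increase with the current infected fraction. They observe that dynamic behavioral variables tend to put such problems beyond analysis, and they leave delayed feedback for future work. Their proof relies on the ordering of orbits in a plane, which is lost once there is memory.

We address this question for an outbreak that starts with no epidemic history. Throughout, filling the box means the strategy with a single plateau. Our results are as follows.

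1. For any regular monotone dependence on the past, we bound the excess cost of filling the box in terms of a behavioral lag $L$. The bound is sharp over finite horizons. If $L=0$, the strategy is the unique optimum whenever it is feasible, however long the memory (Theorem 2.3). This contains the main theorem of [1].
2. For an information index, we give a necessary and sufficient condition on the kernel for feasibility to imply optimality for all monotone responses and all horizons (Theorem 2.4).
3. We prove that no later wave returns to the threshold in three monotone settings: first-order indices with responses of positive nondecreasing elasticity, completely monotone memory that shrinks the susceptible pool, and integrable memory with a small threshold (Theorem 2.5).
4. If agents respond strictly to a positive, integrable distributed delay of prevalence, and later waves stay below a binding threshold, then filling the box is never optimal on the infinite horizon (Theorem 2.6).

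We do not identify the optimal control in the cases where filling the box is infeasible or suboptimal.

The optimality proof needs no value function. We measure time in generations of infection, and match each instant of a competing policy with the instant at which filling the box has completed as many generations. The competitor's history then lies below that of filling the box followed by a total lockdown. An envelope of this "maintain, then suppress" form was used by Morris et al. [13] for peak minimization in the classical model. Here it is combined with a sliding argument that makes the comparison valid under memory.

Section 2 presents the model and the results. Section 3 studies the uncontrolled dynamics, Section 4 proves optimality, and Section 5 contains the counterexamples. Section 6 concludes.

### 1.1. Notation

We write $\mathbb R_+=[0,\infty)$, $[a]_+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$, and $(f*h)(t)=\int_0^t f(t-s)h(s)\,ds$. Inequalities between functions are pointwise. Derivatives of Lipschitz functions and equalities between controls are understood almost everywhere.

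## 2. Controlled SIR model with behavioral memory

### 2.1. Model definition

Time is measured in mean infectious periods, so the recovery rate is $1$. Fix initial susceptible and infected fractions $x_0,y_0>0$ with $x_0+y_0\le1$.

A *curve* is a function $y$, defined up to a finite or infinite time, that vanishes for $t<0$, is locally Lipschitz for $t\ge0$, has $y(0)=y_0$, and satisfies
$$
i(t):=\dot y(t)+y(t)\ge0,\qquad x(t):=x_0+y_0-y(t)-\int_0^t y(s)\,ds>0 \tag{2.1}
$$
for $t\ge0$. Here $i=-\dot x$ is the incidence. The *history* of $y$ at time $t\ge0$ is the function $(H_ty)(s)=y(t-s)$, $s\ge0$. By (2.1), $x(t)$ is a strictly decreasing functional of $H_ty$.

A *behavior* is a map $\mathcal R$ from histories to $\mathbb R_+$, and $R(t)=\mathcal R(H_ty)$ is the reproduction number. A *control* is a measurable function $u:\mathbb R_+\to[0,1]$. The controlled model is
$$
\dot x=-(1-u)\,\mathcal R(H_ty)\,y,\qquad \dot y=\big((1-u)\,\mathcal R(H_ty)-1\big)\,y. \tag{2.2}
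$$
We always suppose that $R_0:=R(0)>1$. A superscript on a curve carries over to the quantities computed from it.

**Assumption 1 (regularity).** There is $\bar\beta$ such that $R(t)\le\bar\beta x(t)$ along every curve. The function $t\mapsto R(t)$ is locally Lipschitz along every curve. For each $b$ there is $C_b$ such that
$$
|\mathcal R(H_ty)-\mathcal R(H_t\tilde y)|\le C_b\|H_ty-H_t\tilde y\|_\infty
$$
for all curves $y,\tilde y$ and all $t\le b$.

**Assumption 2 (monotonicity).** If two histories satisfy $h\le k$, then $\mathcal R(h)\ge\mathcal R(k)$. The inequality is strict if $h\ne k$ and $\mathcal R(k)>0$.

**Proposition 2.1.** *Under Assumption 1, every control generates a unique curve that solves (2.2) for all $t\ge0$. On bounded intervals, $L^1$ convergence of controls implies uniform convergence of $x,y,R$ and $L^1$ convergence of $\dot y$.*

The proof is in the Appendix.

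For a curve $y$ and $a\ge0$, let $y^{[a]}$ be the result of a total lockdown from time $a$. It equals $y$ up to time $a$, and $y(a)e^{-(t-a)}$ afterwards.

**Definition 2.2.** A behavior has *lag at most* $L\in[0,\infty]$ if
$$
\mathcal R(H_ty^{[a]})\ge\mathcal R(H_{a+L}y) \tag{2.3}
$$
whenever $a\ge0$, $t\ge a+L$, and $y$ is a curve that is nondecreasing up to time $a+L$. For $L=\infty$ the condition is void.

Zero lag means that, if a growing outbreak is stopped completely, caution never rises above its level at the moment of stopping. This places no limit on how long agents remember.

**Example 1 (index models).** A *kernel* is a $C^1$ function $K:\mathbb R_+\to\mathbb R_+$, giving the weight of a case of each age. With $G=K+K'$, its index is
$$
m=y_0K+K*i=K(0)\,y+G*y, \tag{2.4}
$$
where the second expression follows by integration by parts.

A *response* is a locally Lipschitz function $\Phi(x,y,m_1,\dots,m_n)\ge0$, defined for nonnegative arguments with $x+y\le1$, such that:

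- $\Phi$ vanishes at $x=0$ and is nondecreasing in $x$;
- $\Phi$ is nonincreasing in the other variables;
- where $\Phi$ is positive, it is $C^1$ with $\Phi_x>0$.

An *index model* has $R(t)=\Phi(x(t),y(t),m_1(t),\dots,m_n(t))$. It satisfies Assumption 1. By (2.1) and (2.4), it satisfies Assumption 2 if every kernel has $G\ge0$. The case $n=0$ is the model of [1].

**Example 2 (pure delay).** Let
$$
R(t)=x(t)\,\beta\big(x(t-L),\max\{y(t-L),y_0\}\big),
$$
with $x=x_0$ at negative times. Take $\beta$ positive, Lipschitz, nondecreasing in its first argument and nonincreasing in its second. Both assumptions hold. The lag is at most $L$, since $x^{[a]}(s)=x(a)$ and $y^{[a]}(s)\le y(a)$ for $s\ge a$.

**Example 3 (dynamic behavior).** Let $R=x\beta(p)$, where $\dot p=f(p,y)$ and $p(0)=0$. Take $\beta$ positive, Lipschitz and nonincreasing. Take $f$ Lipschitz and nondecreasing in $y$, with $f(0,0)=0$. Both assumptions follow from Gronwall's inequality and the comparison principle for scalar ODEs.

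### 2.2. Problem statement

Fix a threshold $\bar y\ge y_0$ and a horizon $T\in(0,\infty]$. A control is *feasible* if $y\le\bar y$ on $[0,T)$. The problem is
$$
V_T=\inf_{u\text{ feasible}}J_T(u),\qquad J_T(u)=\int_0^Tu(t)\,dt .
$$
The problem in [1] has $T=\infty$.

Let $y^\circ$ be the uncontrolled curve, and let $T_0$ be the first time it reaches $\bar y$. Let $y^\flat$ follow $y^\circ$ until $T_0$ and then stay at $\bar y$. Let $T_1$ be the first time $t\ge T_0$ with $R^\flat(t)\le1$. This time exists because $x^\flat$ decreases linearly and $R^\flat\le\bar\beta x^\flat$. The *filling-the-box* control is
$$
u^*(t)=\begin{cases}1-1/R^\flat(t),&T_0\le t<T_1,\\ 0,&\text{otherwise.}\end{cases} \tag{2.5}
$$
Its curve $y^*$ equals $y^\flat$ up to $T_1$, so $u^*$ is feasible for every $T\le T_1$. If $y^\circ$ never reaches $\bar y$, we set $u^*=0$.

Let $\hat t$ be the first time at which $R^\circ=1$. It is finite, since $y^\circ\ge y_0$ until then and $x^\circ$ stays positive. The first uncontrolled peak is $\hat y=y^\circ(\hat t)$, and we call the threshold *binding* if $\bar y<\hat y$.

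### 2.3. Main results

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let the lag be at most $L\in[0,\infty]$.*

*(i) For every threshold and every $T\in(0,\infty]$,*
$$
J_T(u^*)\le V_T+(R_0-1)\min\{L,V_T\}. \tag{2.6}
$$

*(ii) If $L=0$ and $u^*$ is feasible, then $u^*$ is the unique optimal control on $[0,T)$.*

*(iii) The bound is sharp. For all $R_0>1$ and $L,v\in(0,\infty)$, there is a sequence of finite-horizon problems of the form of Example 2 in which $u^*$ is feasible, $V_T\to v$, and $J_T(u^*)\to v+(R_0-1)\min\{L,v\}$.*

For a kernel $K$, define
$$
S(a)=K(a)+\int_0^aK,\qquad \Lambda(a,d)=K(a+d)+\int_d^{a+d}K .
$$
Thus $S(a)$ is the index after a plateau of unit height and length $a$, and $\Lambda(a,d)$ is its value after a further total lockdown of length $d$.

**Theorem 2.4.** *For a kernel $K$, the following are equivalent.*

*(a) For every response $\Phi(x,m)$, initial state, threshold and horizon for which $u^*$ is feasible, $u^*$ is optimal.*

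*(b) The kernel satisfies*
$$
K+K'\ge0, \tag{K1}
$$
$$
\Lambda(a,d)\le S(a)\quad\text{for all }a,d\ge0. \tag{K2}
$$

*If (b) fails, then (a) fails on some finite horizon.*

Since $S'=K+K'$, condition (K1) says that the index does not fall on a plateau. Condition (K2) says that it does not overshoot after a total lockdown. Both hold if $-K\le K'\le0$, that is, if cases are forgotten at a rate between zero and the recovery rate.

The next result supplies feasibility on the infinite horizon.

**Theorem 2.5.** *Consider an index model with response $\Phi(x,m)$, a kernel satisfying (K1), and a binding threshold. Then $y^*(t)<\bar y$ for all $t>T_1$ in each of the following cases.*

*(i) $\Phi=x\beta(m)$, the elasticity $E(m)=-m\beta'(m)/\beta(m)$ is positive and nondecreasing on $\{m>0:\beta(m)>0\}$, and*
$$
\dot m=k_1i+k_2y-\alpha m,\qquad m(0)=k_1y_0,
$$
*with $k_1,k_2\ge0$, $k_1+k_2>0$ and $\alpha>0$.*

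*(ii) $\Phi=F(x-m)$ for some function $F$, and $K$ is completely monotone.*

*(iii) $K$ is integrable, and $\bar y$ is below a positive constant that depends only on $\Phi$ and $K$.*

Case (i) covers $\beta$ proportional to $e^{-am}$, $1/(1+(am)^k)$ or $[1-am]_+^k$, with $a>0$ and $k\ge1$. Case (ii) describes susceptible agents who shelter for a while after each case, and it allows power-law memory.

**Theorem 2.6.** *Let $m=G*y$ with $G$ continuous, positive and integrable. Let the response $\Phi(x,m)$ satisfy $\Phi_m<0$ wherever $m>0$ and $\Phi>0$. If the threshold is binding and $y^*<\bar y$ on $(T_1,\infty)$, then $V_\infty<J_\infty(u^*)$. A cheaper feasible control is obtained by replacing the end of the plateau with a short total lockdown.*

Together these theorems decide whether filling the box is optimal for the two standard information indices below.

**Corollary 2.7.** *Let $T=\infty$, let $\Phi=x\beta(m)$ with $\beta$ as in Theorem 2.5(i), and let the threshold be binding.*

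*(i) If $\dot m=i-\alpha m$ with $m(0)=y_0$ and $0<\alpha\le1$, then $u^*$ is the unique optimal control.*

*(ii) If $\dot m=\alpha(y-m)$ with $m(0)=0$ and $\alpha>0$, then $u^*$ is feasible and*
$$
0<J_\infty(u^*)-V_\infty\le(R_0-1)\min\Big\{\frac{\log\alpha}{\alpha-1},\,V_\infty\Big\},
$$
*where the fraction is read as $1$ at $\alpha=1$.*

*Proof.* In (i), $K(t)=e^{-\alpha t}$ satisfies (K1) and is nonincreasing. In (ii), $G(t)=\alpha e^{-\alpha t}$ is positive, and $K=G*e^{-(\cdot)}$ decreases after time $\log\alpha/(\alpha-1)$. Lemma 4.2 below bounds the lag in each case. Now apply Theorems 2.3, 2.5(i) and 2.6. ∎

**Remark 1.** With no index, the lag is zero, and $u^*$ is feasible because the uncontrolled curve is unimodal [1, Proposition 3.1]. Theorem 2.3(ii) then gives [1, Theorem 2.3], with measurable controls and $C^1$ infection rates.

## 3. Uncontrolled dynamics

### 3.1. The first wave as an upper barrier

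A restriction keeps cases low and so makes agents less cautious, which might allow a controlled curve to overtake the uncontrolled one. We show that it cannot do so before the first peak, and that it can never exceed that peak.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold, and let $y$ be generated by any control. For all $t\ge0$:*

*(i) $y(t)\le y^\circ(t\wedge\hat t)$;*

*(ii) if $y(t)=y^\circ(s)$ for some $s\in[0,\hat t)$, then $H_ty\ge H_sy^\circ$.*

*Proof.* Fix $b\in(0,\hat t)$. On $[0,b]$ we have $R^\circ-1\ge\delta$ for some $\delta>0$, and $R^\circ$ has a Lipschitz constant $C$.

Define $\sigma(t)\in[0,b]$ by requiring $y^\circ(\sigma(t))$ to be the point of $[y_0,y^\circ(b)]$ nearest to $y(t)$. Then $\sigma$ is locally Lipschitz and $\sigma(0)=0$. Put
$$
e(t)=\int_0^t[\dot\sigma(s)-1]_+\,ds,\qquad \kappa=\sigma-e .
$$
We have $\kappa(0)=0$ and $\dot\kappa\le1$, so $\kappa(t)\le t$. We claim that
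$$
y(t)\ge y_0\quad\Longrightarrow\quad H_ty\ge H_{[\kappa(t)]_+}y^\circ. \tag{3.1}
$$
This is immediate if $\kappa(t)\le0$. Otherwise, for $0\le s<\kappa(t)$,
$$
\sigma(t-s)\ge\kappa(t-s)\ge\kappa(t)-s>0 .
$$
Hence $y(t-s)\ge y^\circ(\sigma(t-s))\ge y^\circ(\kappa(t)-s)$. The inequality between the outer terms extends to $s=\kappa(t)$ by continuity, and for larger $s$ its right side is zero. This proves (3.1).

For almost every $t$, either $\dot\sigma=0$, or $y_0<y(t)<y^\circ(b)$. In the second case, (3.1) and Assumption 2 give
$$
\dot\sigma=\frac{(1-u)R-1}{R^\circ(\sigma)-1}\le\frac{R^\circ([\kappa]_+)-1}{R^\circ(\sigma)-1}\le1+\frac C\delta\,e .
$$
So $\dot e\le Ce/\delta$, and Gronwall's inequality gives $e\equiv0$. Thus $\sigma(t)=\kappa(t)\le t$. Since $b<\hat t$ is arbitrary, this proves (i) for $t\le\hat t$, and (3.1) proves (ii).

Finally, suppose $y(t)\ge\hat y$. Then (3.1) gives $R(t)\le R^\circ(b)$ for every $b<\hat t$, so $R(t)\le1$. Hence $\dot y\le0$ on $\{y\ge\hat y\}$, and $y$ never exceeds $\hat y$. ∎

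In particular, if the threshold is not binding, then $u^*=0$ is feasible and is the unique optimum.

### 3.2. Later waves: proof of Theorem 2.5

In this subsection we omit the superscript $*$.

The curve is nondecreasing up to $T_1$, so by (K1) and (2.4) the same holds for $m$. The control is continuous at $T_1$, so $x$ and $m$ are $C^1$ near $T_1$, and
$$
\dot R(T_1)=\Phi_x\dot x+\Phi_m\dot m<0 .
$$
Therefore $y<\bar y$ just after $T_1$.

Suppose that $y$ first returns to $\bar y$ at a time $t_2>T_1$. Then $R(t_2)\ge1$. Integrals without limits below are taken over $[T_1,t_2]$, where $u=0$. On this interval,
$$
(1-R)\,y=-\dot y,\qquad (1-R)\,i=-\dot y-(R-1)^2y. \tag{3.2}
$$
For a continuous monotone function $f$, integration by parts gives
$$
\int f\dot y\,dt=\int(\bar y-y)\,df,\qquad \int f\,(R-1)\,dt=\int\log(\bar y/y)\,df. \tag{3.3}
$$
We derive a contradiction in each case.

**Case (i).** We use a Lyapunov function of Volterra type, centered on the moving level at which $R=1$.

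We have $m>0$ on $[T_1,t_2]$. For $x\in[x(t_2),x(T_1)]$,
$$
x\beta(m(T_1))\le1\le x\beta(m(t_2)).
$$
So $x\beta(\mu)=1$ has a unique solution $\mu(x)>0$, which is $C^1$ and increasing in $x$. Define
$$
\Psi(x,m)=\int_{\mu(x)}^m\frac{1-x\beta(s)}s\,ds\ \ge0 .
$$
It vanishes at time $T_1$.

Where $\beta>0$ we have $\beta(s)/s=-\beta'(s)/E(s)$. Since $E$ is nondecreasing, for $m$ on either side of $\mu$,
$$
-\Psi_x=\int_\mu^m\frac{\beta(s)}s\,ds\le\frac{\beta(\mu)-\beta(m)}{E(\mu)}=\frac{1-R}{xE(\mu)} .
$$
Also $(1-R)/m\le(1-R)/\mu$, because $1-R$ has the sign of $m-\mu$. With (3.2), these bounds give
$$
\dot\Psi\le\frac{(1-R)\,i}{xE(\mu)}+\frac{(1-R)(k_1i+k_2y)}\mu+\alpha(R-1)\le-f\dot y+\alpha(R-1),
$$
where
$$
f=\frac1{xE(\mu)}+\frac{k_1+k_2}\mu .
$$
The function $f$ is continuous, nondecreasing and nonconstant in time, since $x$ is nonincreasing and nonconstant. By (3.3), $\int f\dot y\,dt>0$ and $\int(R-1)\,dt=0$. So $\Psi<0$ at time $t_2$, a contradiction.

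**Case (ii).** Let $A=1+K$ and $M=y_0A+A*i$. Then $x-m=x_0+y_0-M$.

We use the following result [10, Chapter 5, Theorem 5.4]. If $A$ is nonzero, locally integrable and completely monotone, then there are a constant $\ell_0\ge0$ and a locally integrable, completely monotone function $\ell$ with $\ell_0A+\ell*A=1$. It follows that
$$
y_0+\int_0^ti(s)\,ds=\ell_0M(t)+(\ell*M)(t). \tag{3.4}
$$
By Bernstein's theorem, $\ell(t)=\int_{\mathbb R_+}e^{-\lambda t}\,\nu(d\lambda)$ for a nonnegative measure $\nu$.

For $t\ge T_1$, put $N=M-M(T_1)$, and let $v_\lambda$ solve $\dot v_\lambda=\lambda(N-v_\lambda)$ with $v_\lambda(T_1)=0$. Then $N-v_\lambda=\int_{T_1}^te^{-\lambda(t-s)}\dot N(s)\,ds$. Differentiating (3.4) gives
$$
i=\ell_0\dot N+\int_{\mathbb R_+}(N-v_\lambda)\,\nu(d\lambda)+f, \tag{3.5}
$$
where
$$
f(t)=M(0)\ell(t)+\int_0^{T_1}\ell(t-s)\dot M(s)\,ds .
$$
Since $\dot M\ge0$ up to $T_1$, the function $f$ is nonincreasing.

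Now $1-R=\psi(N)$ for a nondecreasing function $\psi$ with $\psi(0)=0$. Let $P(n)=\int_0^n\psi\ge0$. Multiply (3.5) by $\psi(N)$ and integrate. The first term on the right gives $\ell_0P(N(t_2))\ge0$. The second is nonnegative by a standard passivity estimate (compare [14]): for $\lambda>0$,
$$
\int\psi(N)(N-v_\lambda)\,dt\ge\int\psi(v_\lambda)(N-v_\lambda)\,dt=\frac{P(v_\lambda(t_2))}\lambda\ge0,
$$
and for $\lambda=0$ the integrand is $\psi(N)N\ge0$. The third term is nonnegative by (3.3).

Thus $\int(1-R)\,i\,dt\ge0$. By (3.2), however, this integral equals $-\int(R-1)^2y\,dt<0$.

**Case (iii).** Fix $B>\int_0^\infty K$. The function $S$ is nondecreasing and $\liminf_{t\to\infty}K(t)=0$, so $S\le B$. Hence $\int_0^\infty G\le B$, and $m\le B\bar y$ up to time $t_2$.

Assume $B\bar y\le1$. Let $C$ be a Lipschitz constant of $\Phi$ on $[0,1]^2$. Let $c>0$ be a lower bound for $\Phi_x$ on the compact part of this square where $\Phi\ge1$. Since $R(t_2)\ge1=R(T_1)$,
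$$
c\,\big(x(T_1)-x(t_2)\big)\le C\,\big(m(T_1)-m(t_2)\big). \tag{3.6}
$$

After $T_1$ we have $R-1\le\Phi(x(T_1),0)-1\le r$, where $r=CB\bar y$. With $D=t_2-T_1$, this gives $y(t_2-s)\ge\bar ye^{-rs}$ for $0\le s\le D$. For $s>D$ we have $y(t_2-s)\ge y(T_1-s)$. So (2.1) and (2.4) yield
$$
x(T_1)-x(t_2)\ge\frac{\bar y\,(1-e^{-rD})}r,\qquad m(T_1)-m(t_2)\le B\bar y\,(1-e^{-rD}).
$$
Inserting these in (3.6) gives $c\le C^2B^2\bar y$, which is false for small $\bar y$. ∎

## 4. Proof of optimality

In Sections 4.1 and 4.2, Assumptions 1 and 2 hold, the lag is at most $L$, and $u$ is a feasible control with curve $y$. By Lemma 3.1 we may assume that the threshold is binding.

Put $b=T\wedge T_1$, so that $J_T(u^*)=J_b(u^*)$ and $J_T(u)\ge J_b(u)$. Since $y^*$ is nondecreasing up to $T_1$, the function $R^*$ decreases from $R_0$ to $1$ on $[0,T_1]$. Lemma 3.1(i) and feasibility give
$$
y\le y^*,\quad\text{and hence}\quad R\ge R^*\ge1,\qquad\text{on }[0,b]. \tag{4.1}
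$$

### 4.1. The generation clock

Define
$$
g(t)=t+\log\frac{y(t)}{y_0},\qquad\text{so that}\qquad \dot g=\frac iy=(1-u)R. \tag{4.2}
$$
We think of $g(t)$ as the number of generations of infection completed by time $t$.

On $[0,b]$ we have $\dot g^*\ge1$ and $0\le g\le g^*$. So the equation $g^*(\theta(t))=g(t)$ defines a nondecreasing Lipschitz function $\theta$ with $0\le\theta(t)\le t$.

**Lemma 4.1.** *For $t\in[0,b]$,*
$$
H_ty\le H_t\big((y^*)^{[\theta(t)]}\big), \tag{4.3}
$$
$$
R(t)\ge R^*\big((\theta(t)+L)\wedge b\big). \tag{4.4}
$$

*Proof.* For $s\le\theta(t)$ we have $y(s)\le y^*(s)$ by (4.1). For $\theta(t)\le s\le t$, monotonicity of $g$ gives
$$
y(s)=y_0e^{g(s)-s}\le y_0e^{g(t)-s}=y^*(\theta(t))\,e^{-(s-\theta(t))}.
$$
This proves (4.3).

If $t\ge\theta(t)+L$, then (4.4) follows from (4.3), Assumption 2 and (2.3). If $t<\theta(t)+L$, it follows from (4.1) and the monotonicity of $R^*$. ∎

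### 4.2. Proof of Theorem 2.3(i) and (ii)

*The multiplicative bound.* By (4.1) and (4.2),
$$
\int_0^b(1-u)R^*\,dt\le g(b)\le g^*(b)=\int_0^b(1-u^*)R^*\,dt .
$$
Therefore
$$
J_b(u^*)\le\int_0^bu^*R^*\,dt\le\int_0^buR^*\,dt\le R_0J_b(u). \tag{4.5}
$$

*The additive bound.* Let $L<\infty$. Apply (4.4) and change variables by $g(t)=g^*(s)$:
$$
b-J_b(u)=\int_0^b\frac{\dot g(t)}{R(t)}\,dt\le\int_0^{\theta(b)}(1-u^*(s))\,\frac{R^*(s)}{R^*((s+L)\wedge b)}\,ds. \tag{4.6}
$$
Since $\theta(b)\le b$, $0<1-u^*\le1$, and $R^*\ge1$ is nonincreasing,
$$
\begin{aligned}
J_b(u^*)-J_b(u)&\le\int_0^b\big[R^*(s)-R^*((s+L)\wedge b)\big]\,ds\\
&=\int_0^{L\wedge b}\big[R^*(s)-R^*(b)\big]\,ds\ \le\ (R_0-1)L .
\end{aligned}
$$
Taking the infimum over $u$ here and in (4.5) proves (i).

*Uniqueness.* Let $L=0$ and let $u^*$ be feasible. It is optimal by (i). If $u$ is also optimal, then $u=0$ on $(b,T)$ and $J_b(u)=J_b(u^*)$. Since $u^*<1$, inequality (4.6) forces $\theta(b)=b$. It also forces $R(t)=R^*(\theta(t))$ for almost every $t$ with $\dot g(t)>0$.

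At such a time $t$, both inequalities in
$$
R(t)\ge\mathcal R\Big(H_t\big((y^*)^{[\theta(t)]}\big)\Big)\ge R^*(\theta(t))
$$
are equalities. The strict part of Assumption 2 then gives equality in (4.3), so $y=y^*$ on $[0,\theta(t)]$.

Since $g$ is absolutely continuous and $g(b)=g^*(b)$, the values $\theta(t)$ at these times come arbitrarily close to $b$. Hence $y=y^*$ on $[0,b]$, and $u=u^*$ by (4.2). ∎

**Remark 2 (discounting).** For $L=0$, the proof gives $J_t(u^*)\le J_t(u)$ for all $t\le T$. So, when feasible, $u^*$ also minimizes $\int_0^Tw(t)u(t)\,dt$ for every nonincreasing weight $w\ge0$.

**Remark 3 (a cost for which delay is harmless).** Suppose that $R=x\beta$, where $\beta$ is itself a nonincreasing functional of the history. Let the planner pay for the absolute reduction $u\beta$ of the infection rate. Then
$$
\int_0^bu\beta\,dt=\int_0^b\beta\,dt-\int_0^b\frac{\dot g}x\,dt .
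$$
By (4.1) and (4.3), $\beta(t)\ge\beta^*(t)$ and $x(t)\ge x^*(\theta(t))$. The change of variables used in (4.6) shows that $u^*$, when feasible, minimizes this cost whatever the lag.

**Remark 4 (several waves).** Suppose that later waves reach the threshold, and each is held there until $R=1$. If such a plateau starts at time $t$, then Lemma 3.1(ii) gives $R(t+s)\le R^\flat(T_0+s)$ along it. Each plateau therefore costs at most $J_\infty(u^*)$. A policy with $n$ plateaus costs at most $n$ times the right side of (2.6) for $T=\infty$.

### 4.3. The lag of an index model

**Lemma 4.2.** *Consider an index model whose kernels satisfy (K1). If they all satisfy (K2), the lag is zero. If they are all nonincreasing on $[L,\infty)$, the lag is at most $L$.*

*Proof.* Let $y$ be nondecreasing up to time $a+L$, and let $t\ge a+L$, with $L=0$ for the first claim. Then $x^{[a]}(t)\ge x(a+L)$ and $y^{[a]}(t)\le y(a+L)$. It remains to compare the indices.

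Let $dy$ be the Stieltjes measure of $y$ on $[0,a]$, including the atom $y_0$ at $0$. This measure is nonnegative. Under (K2), Fubini's theorem gives
$$
m^{[a]}(t)=\int_{[0,a]}\Lambda(a-s,t-a)\,dy(s)\le\int_{[0,a]}S(a-s)\,dy(s)=m(a).
$$

For the second claim, every case of $y^{[a]}$ has age at least $L$ at time $a+L$. Hence $m^{[a]}(t)\le m^{[a]}(a+L)\le m(a+L)$. ∎

With Theorem 2.3(ii), this proves that (b) implies (a) in Theorem 2.4, for any number of indices.

## 5. Counterexamples

### 5.1. Sharpness: proof of Theorem 2.3(iii)

Put $\ell=\min\{L,v\}$ and $A=v+(R_0-1)\ell$. For small $\varepsilon>0$, choose a nonincreasing Lipschitz function $r$ with $r=R_0$ on $(-\infty,0]$ and $r=1+\varepsilon$ on $[\varepsilon,\infty)$. Set $x_0=1/2$ and
$$
R(t)=\frac{x(t)}{x_0}\,r\Big(\frac{x_0-x(t-L)}{y_0}\Big),\qquad \bar y=y_0e^{(R_0-1)(L+\varepsilon)},\qquad T=L+\varepsilon+\frac A\varepsilon .
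$$
As long as a curve stays below $\bar y$ and $t\le T$, it has $x_0-x(t)\le\bar y(1+T)$. Choose $y_0$ so small that this implies $x/x_0\ge1-\varepsilon^2$. Then $1<R\le R_0$, and the threshold cannot be reached before time $L+\varepsilon$.

If the control vanishes on $[0,\varepsilon)$, then $i\ge y_0$ there, so $x_0-x(\varepsilon)\ge\varepsilon y_0$. Consequently
$$
R=R_0+O(\varepsilon^2)\ \text{ on }[0,L],\qquad R=1+\varepsilon+O(\varepsilon^2)\ \text{ on }[L+\varepsilon,T].
$$

For $\lambda\in\{0,\ell-\varepsilon\}$, consider the feasible control that equals $1$ on $[\varepsilon,\varepsilon+\lambda)$ and otherwise acts only to hold the curve at the threshold. At time $L+\varepsilon$ it has
$$
\log(\bar y/y)=R_0\lambda+O(\varepsilon).
$$
Closing this gap takes time $R_0\lambda/\varepsilon+O(1)$. Holding the curve afterwards costs $\varepsilon+O(\varepsilon^2)$ per unit time. The total cost is therefore
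$$
\lambda+[A-R_0\lambda]_++O(\varepsilon).
$$

For $\lambda=0$ the control is $u^*$, and its cost tends to $A$. For $\lambda=\ell-\varepsilon$ the cost tends to $v$, so $\limsup V_T\le v$. The right side of (2.6) is continuous and strictly increasing in $V_T$, and it equals $A$ at $V_T=v$. Hence $V_T\to v$. ∎

### 5.2. Necessity of the kernel conditions

We complete the proof of Theorem 2.4.

A *profile* is a Lipschitz function $\eta:[0,T]\to(0,1]$, with $T<\infty$, such that $\eta(0)=\eta(T)=1$ and $\dot\eta+\eta\ge0$. Let $m_\eta$ be its index (2.4) with initial value $1$ in place of $y_0$, and let $g_\eta=t+\log\eta$. The constant profile has index $S$.

**Lemma 5.1.** *Statement (a) fails on a finite horizon if there are a profile $\eta$ and a smooth, bounded, nondecreasing function $\phi\ge0$ such that*
$$
\int_0^T\phi(m_\eta)\,\dot g_\eta\,dt>\int_0^T\phi(S)\,dt. \tag{5.1}
$$

*Proof.* Take $y_0=\bar y=\varepsilon$, $x_0=1-\varepsilon$, and
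$$
\Phi(x,m)=\frac{Qx}{1+\phi(m/\varepsilon)},\qquad Q>2\,(1+\sup\phi)\,\|\dot g_\eta\|_\infty .
$$
Note that $\|\dot g_\eta\|_\infty\ge1$, because $g_\eta(T)=T$.

Consider the constant curve $\varepsilon$ and the curve $\varepsilon\eta$. Along both, $x\to1$ uniformly on $[0,T]$ as $\varepsilon\to0$. For small $\varepsilon$ both therefore have $R>\dot g$, and each is generated by the feasible control $u=1-\dot g/R$. The control of the constant curve is $u^*$.

For either curve,
$$
Q\,\big(T-J_T(u)\big)=\int_0^T\frac{1+\phi(m/\varepsilon)}x\,\dot g\,dt .
$$
As $\varepsilon\to0$, this tends to $T$ plus the corresponding side of (5.1). So $\varepsilon\eta$ is strictly cheaper for small $\varepsilon$. ∎

Let $\eta^{a,d,\delta}$ be the profile that equals $1$ until time $a$, equals $e^{-(t-a)}$ until $a+d$, returns linearly to $1$ in time $\delta$, and then stays at $1$.

*Suppose that (K2) fails,* so that $\Lambda(a,d)>S(a)$ for some $a\ge0$ and $d>0$. Choose $\phi$ with values in $[0,1]$, with $\phi(S(a))=0$, and with $\phi=1$ near and above $\Lambda(a,d)$. Take $\eta=\eta^{a,d,\delta}$ and $T=a+d+\delta$.

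The two integrals in (5.1) agree on $[0,a]$. On $[a+d,T]$ we have $m_\eta(t)\ge\Lambda(a,t-a)$, so $\phi(m_\eta)=1$ there for small $\delta$. Over this interval $g_\eta$ increases by $d+\delta$, whereas $\int_a^T\phi(S)\,dt<d+\delta$. So (5.1) holds.

*Suppose that (K1) fails,* so that $G<0$ on an interval $(s_1,s_2)$. Choose a smooth nonzero function $\psi\ge0$, compactly supported in this interval, with $\psi+|\psi'|<1$. Put $\Delta=-\int G\psi>0$. There are two cases.

In the first case, $S(T)+\Delta>\max_{[0,T]}S$ for some $T\ge s_2$. The profile $\eta(t)=1-\psi(T-t)$ has $m_\eta(T)=S(T)+\Delta$, and $\dot g_\eta=1$ near $T$. So (5.1) holds for a function $\phi$ that vanishes exactly on $(-\infty,\max_{[0,T]}S]$.

In the second case, $S(T)\le\max_{[0,T]}S-\Delta$ for all $T\ge s_2$. Then $S$ attains a global maximum $\bar S$ at some $a<s_2$, and $S\le\bar S-\Delta$ on $[s_2,\infty)$. Let $\phi$ vanish exactly on $(-\infty,\bar S-\Delta]$. Take
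$$
\eta=\eta^{s_2,d,\delta},\qquad t'=s_2+d+\delta+a,\qquad T=t'+1 .
$$
Counting only the cases that occur after the lockdown gives
$$
m_\eta(t')\ge(1-e^{-d})\min_{[a,a+\delta]}K+\int_0^aK>\bar S-\Delta
$$
for large $d$ and small $\delta$. The two integrals in (5.1) agree on $[0,s_2]$. On $[s_2,T]$ the left one is positive and the right one is zero. So (5.1) holds again, and Theorem 2.4 is proved. ∎

### 5.3. Distributed delays: proof of Theorem 2.6

Along any curve, $\dot m=y_0G+G*\dot y$. In particular, $\dot m^*(T_1)>0$ and $\dot m^\flat\ge y_0G>0$. Also $\dot R\le\Phi_m\dot m$ wherever $R>0$.

By Proposition 2.1, there are $c,\delta>0$ such that, on $[T_1-\delta,T_1+\delta]$, we have $\dot m^\flat\ge c$ and
$$
\dot R\le-c\quad\text{for every control sufficiently close to }u^*\text{ in }L^1. \tag{5.2}
$$
We may also assume that, on this interval, $(x^\flat,m^\flat)$ and the states $(x,m)$ of all these controls lie in one compact rectangle on which $\Phi>0$ and $\Phi_m<0$.

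*Step 1: construction.* Take $a\in(T_0,T_1)$ close to $T_1$, and put $\omega=(R^*(a)-1)/c$. For $\varepsilon\in[0,\omega]$, let $u$ equal $u^*$ before $a$, equal $1$ on $[a,a+\varepsilon)$, and vanish afterwards. As $a\to T_1$, we have $\omega\to0$, and these controls tend to $u^*$ in $L^1$ uniformly in $\varepsilon$.

By (5.2), $R$ crosses $1$ at a unique time $p\in(a,a+\omega]$, which depends continuously on $\varepsilon$. We have $y(p)>\bar y$ for $\varepsilon=0$, and $y(p)<\bar y$ for $\varepsilon=\omega$. Choose $\varepsilon$ with $y(p)=\bar y$. Then $a<a+\varepsilon<p$, and $y<\bar y$ on $(a,p)$ and on $(p,T_1+\delta]$.

*Step 2: feasibility.* The curve $y^*$ is integrable and Lipschitz on $\mathbb R_+$, so $y^*(t)\to0$, and hence $m^*(t)\to0$. It follows that $\Phi(x^*(\infty),0)\le1$, since otherwise $y^*$ would eventually increase. Fix $t_3>T_1+\delta$ with
$$
y^*(t_3)+[\Phi(x^*(t_3),0)-1]_+<\bar y .
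$$
For $a$ close to $T_1$, Proposition 2.1 gives the same inequality for $(x,y)$, and it gives $y<\bar y$ on $[T_1+\delta,t_3]$. After $t_3$,
$$
\dot y\le[\Phi(x(t_3),0)-1]_+\,i,\qquad \int_{t_3}^\infty i\,dt\le1 .
$$
So $u$ is feasible.

*Step 3: cost.* On $[a,p]$ put
$$
d=\log(\bar y/y),\qquad \theta=t-d,\qquad I=\int_a^pd(t)\,dt>0 .
$$
Then $\dot\theta=(1-u)R\ge0$, $\theta(a)=a$ and $\theta(p)=p$. Since $d$ vanishes at both ends,
$$
\int_a^pd\,\dot\theta\,dt=\int_a^pd\,(1-\dot d)\,dt=I. \tag{5.3}
$$
Below, $C$, $C'$ and $c'$ are positive constants independent of $a$. From $\bar y-y\le\bar y\,d$ and (5.3),
$$
0\le x(t)-x^\flat(\theta(t))=\int_a^t(\bar y-y)\,\dot\theta\,ds\le\bar yI,\qquad 0\le m^\flat(t)-m(t)\le CI .
$$
Moreover $m^\flat(t)-m^\flat(\theta(t))\ge c\,d(t)$.

On our rectangle, $1/\Phi$ is Lipschitz and its derivative in $m$ has a positive lower bound. Hence
$$
\frac1{R(t)}\ge\frac1{R^\flat(\theta(t))}+c'd(t)-C'I .
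$$
Multiply by $\dot\theta$, integrate, and use (5.3):
$$
\int_a^p(1-u)\,dt\ge\int_a^p\frac{ds}{R^\flat(s)}+I\,\big(c'-C'(p-a)\big).
$$
The last term is positive for $a$ close to $T_1$. Also $1/R^\flat\ge1-u^*$ on $[a,p]$: equality holds before $T_1$, and $R^\flat\le1$ after $T_1$. Thus $\int_a^pu\,dt<\int_a^pu^*\,dt$.

Since $u=u^*$ before $a$ and $u=0$ after $p$, we conclude that $J_\infty(u)<J_\infty(u^*)$. ∎

## 6. Conclusion

For an outbreak with regular monotone behavior, long memory does not by itself spoil filling the box. If caution does not overshoot after transmission stops, the strategy is the unique optimum whenever it is feasible. An arbitrarily short delay can destroy exact optimality, but the excess cost is at most $(R_0-1)\min\{L,V_T\}$, and this bound is sharp over finite horizons. For index models, (K1) and (K2) describe exactly the kernels for which feasibility implies optimality for all responses and horizons.

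Three questions remain open. The first is the exact optimal control under a positive lag. The second is the optimal control when a later wave exceeds the threshold, where we have only the bound of Remark 4. The third concerns populations that already remember an earlier epidemic, to which Lemma 3.1 does not apply.

## Appendix A. Proof of Proposition 2.1

Suppose that the solution is known up to a time $t_0\ge0$. Consider its continuations to $[t_0,t_0+h]$ that satisfy $0\le\dot y+y\le\bar\beta y$. They form a complete space in the uniform norm. They are curves if $h\le1$ and $h\bar\beta e^{\bar\beta}<x(t_0)$.

Since $0\le\mathcal R\le\bar\beta$, the map
$$
y\ \longmapsto\ y(t_0)\exp\int_{t_0}^{\,\cdot}\big[(1-u(s))\,\mathcal R(H_sy)-1\big]\,ds
$$
sends this space into itself. By Assumption 1, it is a contraction for small $h$. This gives local existence and uniqueness.

Along the solution, $\dot x\ge-\bar\beta x$, so $x(t)\ge x_0e^{-\bar\beta t}$. The step $h$ can therefore be chosen uniformly on bounded intervals, and the solution is global.

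For two controls $u,\tilde u$ and $t\le b$,
$$
|\log y(t)-\log\tilde y(t)|\le\bar\beta\,\|u-\tilde u\|_{L^1(0,b)}+C_b\int_0^t\sup_{[0,s]}|y-\tilde y|\,ds .
$$
Since $y,\tilde y\le1$, we have $|y-\tilde y|\le|\log y-\log\tilde y|$. Gronwall's inequality then gives uniform convergence of $y$. The statements about $x$, $R$ and $\dot y$ follow from (2.1), Assumption 1 and (2.2). ∎
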